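\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[On the number of optimal bands]{On the number of optimal bands in the control of reflected Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Brownian motion with drift $\mu>0$, reflected at the origin, is pushed downward by a singular control. The marginal yield is continuous and bounded, vanishes on $[0,x^\ast]$, and is positive, concave and non-decreasing beyond $x^\ast>0$. Jonsson showed that the optimal policy can have a band of inaction above its lowest barrier. We determine how far this phenomenon can go. If $N(r)$ is the number of such bands at discount rate $r$, then $\int_0^\infty N(r)\,dr\le 3\mu/(2x^\ast)$ for every such yield and every variance, and the constant $3/2$ is best possible. Conversely, every integrable function on a bounded interval of discount rates is dominated by $N$ for a suitable yield with small $x^\ast$. Thus the number of bands is finite for almost every rate, but it can be infinite on any given bounded null set. We also construct an analytic yield with at least $n$ bands throughout any given compact set of positive parameters.
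\end{abstract}
\maketitle

\section{Introduction}
This paper asks how complicated an optimal policy can be in a simple control problem for a reflected diffusion. The state process is
\begin{equation}\label{eq:X}
X_t=x+\mu t+\sigma W_t-\xi_t+\mathscr{L}_t,\qquad t\ge0,
\end{equation}
where $W$ is a standard Brownian motion, $\xi$ is a non-decreasing control, and $\mathscr L$ is the minimal push that keeps $X$ non-negative. One may think of $X$ as the level of a reservoir and of $\xi$ as cumulative extraction. A unit extracted at level $x$ yields $\eta(x)$, where $\eta$ is zero up to a level $x^\ast>0$ and is concave and non-decreasing from there on. The aim is to maximize the expected total yield, discounted at rate $r>0$.

Jonsson \cite{Jon23}, following a conjecture of Liu et al.\ \cite{LLS03}, found that a single reflecting barrier need not be optimal. For $\eta(x)=(1-1/x)^+$ and one choice of $(\mu,\sigma,r)$, the optimal action region has the form $[b,\theta]\cup[\lambda,\infty)$. The state is reflected at $\lambda$ until it falls to $\theta$, and is reflected at $b$ thereafter. We call an interval such as $(\theta,\lambda)$ a \emph{band}. The example is sensitive to small changes in the parameters, and the phenomenon is described in \cite{Jon23} as very rare. It is also reported there that no yield could be found for which the smooth fit equation has more than three roots.

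Two questions arise. How many bands can a concave yield produce, and for how large a set of parameters? We show that the two are tied together by one inequality. If $\mu>0$ and $N(r)$ is the number of bands at discount rate $r$, then
\begin{equation}\label{eq:main}
\int_0^\infty N(r)\,dr\le\frac{3\mu}{2x^\ast}.
\end{equation}
The right side depends neither on $\sigma$ nor on the shape of $\eta$. Our main construction shows that, on a bounded interval of rates and for small $x^\ast$, almost all of this budget can be spent, in whatever way one chooses. For instance, a single yield can have a number of bands that tends to infinity as $r\downarrow0$, or infinitely many bands at every rational $r\in(0,1)$. Smooth fit fails at the lower end of each band that this construction produces.

The proof of \eqref{eq:main} rests on a structural fact that may be of separate interest. However many components the action region has, it grows with the discount rate. Each state therefore has an index, the rate at which it joins the action region, much as in Whittle's notion of indexability \cite{Whi88}. We show that concavity of $\eta$ limits how fast this index can increase with the state.

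Section~\ref{sec:problem} states the problem and the results. Section~\ref{sec:bellman} gives a criterion for a state to belong to the action region. Section~\ref{sec:upper} proves \eqref{eq:main}, and Section~\ref{sec:examples} contains the constructions. Section~\ref{sec:final} discusses what the results do and do not say.

\section{Problem formulation and statement of results}\label{sec:problem}
\subsection{Problem formulation}
Let $\mu\in\mathbb R$, $\sigma>0$ and $r>0$. A policy is a right-continuous, non-decreasing, adapted process $\xi$ with $\xi_{0-}=0$. We put $X_{0-}=x\ge 0$ and write $\xi^c$ for the continuous part of $\xi$. As in \cite{Jon23},
\[
\int_{[0,\infty)}e^{-rt}\eta(X_t)\circ d\xi_t:=\int_0^\infty e^{-rt}\eta(X_t)\,d\xi^c_t+\sum_{t\ge0}e^{-rt}\int_{X_t}^{X_{t-}}\eta(y)\,dy .
\]
The expectation of this quantity is denoted by $V_\xi(x)$, and the value function is $V(x)=V_r(x)=\sup_\xi V_\xi(x)$. The following assumption is in force throughout. It is that of \cite{Jon23}, with continuity made explicit.

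\begin{assumption}\label{ass}
The function $\eta\colon[0,\infty)\to[0,1]$ is continuous and non-decreasing. For some $x^\ast>0$, it vanishes on $[0,x^\ast]$ and is positive and concave on $(x^\ast,\infty)$.
\end{assumption}

We write $\eta'$ for the right derivative. By Lemma~\ref{lem:value} below, $V$ is continuously differentiable, and the \emph{action region}
\[
\cA_r=\{x>x^\ast: V_r'(x)=\eta(x)\}
\]
is closed, has a least element $b$, and contains a half-line. A \emph{band} is a connected component $(\theta,\lambda)$ of $[b,\infty)\setminus\cA_r$. Let $N(r)\in\{0,1,\dots,\infty\}$ be the number of bands.

Let $\cB\subset(0,\infty)$ be a finite union of disjoint closed intervals, possibly degenerate. The \emph{policy with action region} $\cB$ acts as follows. Whenever the state is in one of the intervals, it is moved at once to the left endpoint. It is then reflected downward at that point until it reaches the next interval below, if there is one. When $N(r)<\infty$, the policy with action region $\cA_r$ is optimal. Thus $N(r)=0$ corresponds to a barrier policy, and the example in \cite{Jon23} has $N(r)=1$.

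\subsection{Prior results}
Let
\[
\cL v=\tfrac{\sigma^2}{2}v''+\mu v'-rv,
\]
and let $\psi$ solve $\cL\psi=0$ with $\psi(0)=0$ and $\psi'(0)=1$. Barrier policies are usually studied through the ratio $\eta/\psi$; see Alvarez \cite{Alv00} and Matom\"aki \cite{Mat13}. Its critical points are the roots of the smooth fit equation
\begin{equation}\label{eq:fit}
\eta'(x)\psi(x)=\eta(x)\psi'(x),\qquad x>x^\ast.
\end{equation}
Ferrari \cite{Fer19} treats general reflected diffusions under a structural condition which here says that $\cL\eta$ changes sign at most once. For constant marginal yield and general diffusions without reflection, Saarinen \cite{Saa26} gives necessary and sufficient conditions for a barrier to be optimal.

For $\eta(x)=(1-1/x)^+$, equation \eqref{eq:fit} has at most three roots (a result of \cite{LLS03}, quoted in \cite[Remark 2]{Jon23}). The example in \cite{Jon23} has three, and its optimality is checked numerically. Junca, Moreno-Franco and P\'erez \cite{JMP23} consider Brownian motion absorbed at the origin, with a smooth yield that need not be monotone or concave. They give an algorithm for computing optimal policies with several barriers. We know of no earlier example with a concave yield and two or more bands, and of no bound on the number of bands that covers all concave yields.

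\subsection{The main results}
We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Let $\eta$ satisfy Assumption~\ref{ass} and let $\sigma>0$. If $\mu\le0$, then $N(r)=0$ for all $r>0$. If $\mu>0$, then
\begin{itemize}
\item[(i)] there is a function $R\colon(x^\ast,\infty)\to[0,\infty)$ such that $\cA_r=\{x:R(x)\le r\}$ for all $r>0$;
\item[(ii)] the function $R(x)+3\mu/(2x)$ is non-increasing;
\item[(iii)] $\int_0^\infty N(r)\,dr\le 3\mu/(2x^\ast)$.
\end{itemize}
\end{theorem}

The next result is a converse to (iii).

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is a $\delta>0$ with the following property. Let $\mu,\sigma,\bar r>0$ and $0<x^\ast\le\delta\min(\sigma^2/\mu,\ \mu/\bar r)$. Let $f\colon(0,\bar r)\to[0,\infty]$ be Lebesgue measurable with
\[
\int_0^{\bar r}f(r)\,dr\le(1-\eps)\frac{3\mu}{2x^\ast}.
\]
Then some $\eta$ satisfying Assumption~\ref{ass}, with this $x^\ast$, has $N(r)\ge f(r)$ for every $r\in(0,\bar r)$. Moreover, for at least $f(r)$ of the bands $(\theta,\lambda)$, the yield is affine near $\theta$ and $V_r$ is not twice differentiable at $\theta$.
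\end{theorem}

Taking $\sigma$ large and $\bar r$ small shows that, for all $\mu,x^\ast>0$, the supremum of $\int_0^\infty N(r)\,dr$ over $\sigma$ and $\eta$ is exactly $3\mu/(2x^\ast)$. Taking $x^\ast$ small instead gives the following.

\begin{corollary}
Fix $\mu,\sigma,\bar r>0$. A measurable $f\colon(0,\bar r)\to[0,\infty]$ satisfies $f\le N$ for some yield obeying Assumption~\ref{ass} if and only if $f$ is integrable. A subset of $(0,\bar r)$ is contained in $\{r:N(r)=\infty\}$ for some such yield if and only if it has Lebesgue measure zero.
\end{corollary}

The yield in Theorem~\ref{thm:lower} has corners and is tuned to $\mu/\sigma^2$. Neither feature is needed to obtain many bands.

\begin{theorem}\label{thm:robust}
Let $\cK\subset(0,\infty)^3$ be compact and let $n\ge1$. There is an $\eta$ satisfying Assumption~\ref{ass}, real analytic and strictly concave on $(x^\ast,\infty)$, such that for every $(\mu,\sigma,r)\in\cK$ there are at least $n$ bands and \eqref{eq:fit} has at least $2n+1$ roots.
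\end{theorem}

\section{The Bellman equation and the action region}\label{sec:bellman}
Put $a=\sigma^2/2$, $k=\mu/\sigma^2$, $\beta=\sqrt{k^2+r/a}$ and $\gamma_\pm=-k\pm\beta$. We use two solutions of $\cL u=0$:
\[
\psi(x)=e^{-kx}\,\frac{\sinh\beta x}{\beta},\qquad \phi=\psi'+2k\psi .
\]
They satisfy $\phi(0)=1$, $\phi'=(r/a)\psi$, and
\begin{equation}\label{eq:psi}
\psi'(x)-\gamma_+\psi(x)=e^{\gamma_-x},\qquad \frac{\psi'(x)}{\psi(x)}=\beta\coth\beta x-k .
\end{equation}
The derivative $\psi'$ is positive and bounded away from zero on $[0,\infty)$. For $x>0$, each of $\psi$, $\psi'/\psi$ and $\psi'$ is strictly increasing in $r$. Every solution of $\cL u=0$ satisfies
\begin{equation}\label{eq:add}
u(x+\ell)=u(x)\psi'(\ell)+\bigl(u'(x)+2ku(x)\bigr)\psi(\ell).
\end{equation}
In particular, $\psi(x+\ell)=\psi(x)\psi'(\ell)+\phi(x)\psi(\ell)$.

We use the standard verification argument (compare \cite[Section 3]{Jon23}). Suppose that $v$ has a bounded, locally Lipschitz derivative, that $v'(0)=0$ and $v'\ge\eta$, and that $\cL v\le0$ a.e. The It\^o--Meyer formula \cite[Theorem IV.71]{Pro05}, applied to $e^{-rt}v(X_t)$, gives for every policy
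\begin{equation}\label{eq:ito}
v(x)-V_\xi(x)=\mathbb E_x\int_0^\infty e^{-rt}(-\cL v)(X_t)\,dt+\mathbb E_x\int_{[0,\infty)}e^{-rt}(v'-\eta)(X_t)\circ d\xi_t .
\end{equation}
There is no terminal term, because $v$ has linear growth and $X$ is dominated by the uncontrolled process. Hence $v\ge V$. We also use the value of the barrier policy with threshold $x$, computed in \cite[Section 4]{Jon23}. It gives
\begin{equation}\label{eq:barrier}
rV(x)\ge a\,\eta(x)\phi(x)/\psi(x),\qquad x>0.
\end{equation}

We need a description of $V$ that allows infinitely many bands. The next lemma is only a tool, and we claim no novelty for it. The quotient in its proof is the one used to select barriers in \cite[(4.5)]{JMP23}.

\begin{lemma}\label{lem:value}
Let $M=\max_{x>0}\eta(x)/\psi(x)$ and let $b$ be the smallest maximizer.
\begin{itemize}
\item[(i)] $V'$ is bounded and locally Lipschitz, $V'(0)=0$ and $V'\ge\eta$. Moreover $\cL V\le0$ a.e., and $\cL V=0$ off $\cA_r$.
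\item[(ii)] $\min\cA_r=b$, and $rV\le aM\phi$, with equality on $[0,b]$.
\item[(iii)] A point $x>x^\ast$ belongs to $\cA_r$ if and only if
\begin{equation}\label{eq:C}
\eta(x+\ell)\le\eta(x)\psi'(\ell)+\frac{rV(x)}{a}\,\psi(\ell)\quad\text{for all }\ell>0 .
\end{equation}
\item[(iv)] The right side of \eqref{eq:C} is at least $\eta(x)\psi(x+\ell)/\psi(x)$. In particular, $\cA_r$ contains every $x>x^\ast$ with $\eta'(x)\le\gamma_+\eta(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
F(x,p)=\sup_{\ell\ge0}\frac{\eta(x+\ell)-(r/a)\,p\,\psi(\ell)}{\psi'(\ell)} .
\]
This function is continuous, globally Lipschitz in $p$, and locally Lipschitz in $x>x^\ast$. Let $v$ be the unique solution of $v'=F(x,v)$ with $v(0)=aM/r$. Taking $\ell=0$ shows that $v'\ge\eta$. Hence $v>0$ and $v'\le1/\inf\psi'$. For $p>0$ the supremum is attained, since the quotient has a negative limit as $\ell\to\infty$.

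If $\cL H=0$, then $H'(x+\ell)=H'(x)\psi'(\ell)+(r/a)H(x)\psi(\ell)$ by \eqref{eq:add}. So, when $H(x)>0$, the equation $H'(x)=F(x,H(x))$ says precisely that $H'\ge\eta$ on $[x,\infty)$, with equality at some $y\ge x$. In that case $H'=F(\cdot,H)$ on all of $[x,y]$.

Apply this first to $H=aM\phi/r$, for which $H'=M\psi$. By uniqueness, $v=aM\phi/r$ on $[0,b]$. Thus $v'(0)=0$, $v'$ is locally Lipschitz on $[0,\infty)$, and the set $\cA=\{x>x^\ast:v'(x)=\eta(x)\}$ is closed with least element $b$.

Apply it next to the solution $H_x$ that has the same value and slope as $v$ at $x$. If $x>b$ and $x\notin\cA$, then $v=H_x$ on an interval $[x,y]$ with $y\in\cA$. So $\cL v=0$ off $\cA$, and the components of $[b,\infty)\setminus\cA$ are bounded. For a.e.\ $x\in\cA$ we have $v''(x)=\eta'(x)\le H_x''(x)$, whence $\cL v(x)\le0$. Thus \eqref{eq:ito} applies and $v\ge V$.

For the reverse inequality, remove finitely many components of $[b,\infty)\setminus\cA$ from $[b,\infty)$, and call the result $\cB$. The policy $\xi$ with action region $\cB$ spends no time in $\cB$, reflects the state downward only at points of $\cA$, and jumps over each level at most once. By \eqref{eq:ito},
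\[
v(x)-V_\xi(x)\le\int_{\cB\cap[0,x]}(v'-\eta)\,dy .
\]
The right side tends to zero as the components are exhausted. Hence $v=V$ and $\cA=\cA_r$. The same estimate shows that the policy with action region $\cA_r$ is optimal if $N(r)<\infty$.

This proves (i). Variation of constants gives
$V(x)-V(0)\phi(x)=a^{-1}\int_0^x\psi(x-y)\cL V(y)\,dy\le0$,
which completes (ii). Part (iii) restates the equation $F(x,V(x))=\eta(x)$. The first claim in (iv) follows from \eqref{eq:barrier} and \eqref{eq:add}. If $\eta'(x)\le\gamma_+\eta(x)$, then $\eta/\psi$ decreases on $[x,\infty)$ by concavity and \eqref{eq:psi}, so \eqref{eq:C} holds.
\end{proof}

\section{Bounding the number of bands}\label{sec:upper}
\subsection{The shape of a band}
Let $(\theta,\lambda)$ be a band. Let $u$ be the solution of $\cL u=0$ that agrees with $V'$ on the band, and put
\[
w(s)=u(\theta+s)-\eta(\theta+s),\qquad s\ge0 .
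\]
Condition \eqref{eq:C} at $\theta$ says that $w\ge0$ on all of $[0,\infty)$.

Let $\chi$ be the chord of $\eta$ over $[\theta,\lambda]$. The function $u-\chi$ vanishes at the ends of the band and is positive inside. At its maximum, $0>\cL(u-\chi)=r\chi-\mu\chi'$. Hence
\begin{equation}\label{eq:chord}
\mu\chi'>r\eta(\theta)>0 .
\end{equation}
Since $\chi'\ge0$, there are no bands when $\mu\le0$. From now on $\mu>0$. Define
\[
g(x)=\eta'(x)-\frac r\mu\eta(x),\quad G(s)=\frac{\eta(\theta+s)-\eta(\theta)}{s}-\frac r\mu\eta(\theta),\quad q(s)=\frac{s}{\psi(s)} .
\]
The function $g$ is right-continuous and non-increasing on $(x^\ast,\infty)$. The function $G$ is non-increasing, and by \eqref{eq:chord},
\begin{equation}\label{eq:G}
0<G(s)\le g(\theta)\quad\text{for }0<s\le\lambda-\theta .
\end{equation}

\begin{lemma}\label{lem:elem}
For $\ell>0$ and $t=\beta\ell$,
\begin{gather}
(q(\ell)-1)\psi'(\ell)\le k\psi(\ell),\qquad e^{2k\ell}\psi'(\ell)\le\frac{\sinh 2t}{2t},\label{eq:e1}\\
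q(\ell)\Bigl(\psi'(\ell)-\frac r\mu\psi(\ell)\Bigr)\le\frac{te^{-t}}{\sinh t}.\label{eq:e2}
\end{gather}
\end{lemma}

\begin{proof}
The mean of the logarithm over $[e^{-t},e^t]$ is $t\coth t-1$. By Jensen's inequality it is at most $\log\cosh t$. Using $z\le e^{z-1}$, we get
\[
q(\ell)\psi'(\ell)=t\coth t-k\ell\le e^{-k\ell}\cosh t=\psi'(\ell)+k\psi(\ell).
\]
Both parts of \eqref{eq:e1} are rearrangements of this. Since $a\gamma_+^2+\mu\gamma_+=r$, we have $r/\mu\ge\gamma_+$, and \eqref{eq:e2} follows from \eqref{eq:psi}.
\end{proof}

\begin{lemma}\label{lem:band}
Let $(\theta,\lambda)$ be a band of length $\ell$, and let $t=\beta\ell$.
\begin{itemize}
\item[(i)] The function $w/\psi+qG$ is non-decreasing on $(0,\infty)$.
\item[(ii)] If $g(\lambda)>0$, then $g(\lambda)\le G(\ell)\,te^{-t}/\sinh t$.
\end{itemize}
\end{lemma}

\begin{proof}
The function in (i) equals $U/\psi$, where $U(s)=u(\theta+s)-\eta(\theta)(1+rs/\mu)$. We have $U(0)=0$ and $\cL U(s)=\eta(\theta)r^2s/\mu\ge0$. So $e^{2ks}(U'\psi-U\psi')$ vanishes at $0$ and has derivative $a^{-1}e^{2ks}\psi\,\cL U\ge0$. This proves (i).

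For (ii), let $K=u'-(r/\mu)u=-u''/(2k)$. Since $w(\ell)=0$, part (i) gives $K(\theta)=U'(0)\le q(\ell)G(\ell)$. Since $w\ge0$, we have $u'(\theta)\ge\eta'(\theta)\ge0$ and $u'(\lambda)\ge\eta'(\lambda)$. By \eqref{eq:add},
\[
0<g(\lambda)\le K(\lambda)=K(\theta)\psi'(\ell)-\frac r\mu u'(\theta)\psi(\ell).
\]
Thus $0<K(\theta)\le u'(\theta)$, and $g(\lambda)\le K(\theta)\bigl(\psi'(\ell)-(r/\mu)\psi(\ell)\bigr)$ with both factors positive. Now use the bound on $K(\theta)$ and \eqref{eq:e2}.
\end{proof}

\subsection{Changing the discount rate}
Let $\tilde r>r$. A tilde marks quantities at rate $\tilde r$, while $b$, $g$ and the bands refer to rate $r$. Put
\[
D=\frac{\tilde r\tilde V-rV}{\tilde r-r},\qquad P(s)=e^{2ks}\tilde\psi'(s).
\]
We record three facts about $D$. First, since $\tilde V'\ge\eta$,
\begin{equation}\label{eq:D1}
D'\ge\eta\quad\text{on }\cA_r .
\end{equation}
Second, \eqref{eq:barrier} at $x=b$ holds for both rates, with equality for $r$. So
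\begin{equation}\label{eq:D2}
D(b)\ge a\eta(b)\,\frac{\tilde\beta\coth\tilde\beta b-\beta\coth\beta b}{\tilde r-r}>0 .
\end{equation}
Third, for a band $(\theta,\lambda)$ of length $\ell$,
\begin{equation}\label{eq:D3}
P(\ell)D(\lambda)\ge D(\theta)+\int_\theta^\lambda\eta(y)\,dy .
\end{equation}
To prove \eqref{eq:D3}, let $Z=D-V=\tilde r(\tilde V-V)/(\tilde r-r)$. By Lemma~\ref{lem:value}(i), $aZ''+\mu Z'\le\tilde rD$ a.e.\ on the band, and $Z'(\lambda)\ge0$. Also $P(0)=1$ and $P'=(\tilde r/a)e^{2ks}\tilde\psi\ge0$. Therefore, for a.e.\ $s\in(0,\ell)$,
\[
\frac{d}{ds}\Bigl[P(s)D(\theta+s)-e^{2ks}\tilde\psi(s)Z'(\theta+s)\Bigr]\ge P(s)V'(\theta+s)\ge\eta(\theta+s).
\]
Integrating over $[0,\ell]$ gives \eqref{eq:D3}.

\begin{lemma}\label{lem:mono}
We have $D>0$ on $\cA_r$, and $\cA_r\subset\cA_{\tilde r}$.
\end{lemma}

\begin{proof}
Suppose that $D\le0$ somewhere on $\cA_r$, and let $x$ be the least such point. By \eqref{eq:D2}, $x>b$. By \eqref{eq:D3}, $x$ is not the upper end of a band. So $x$ is a limit from the left of points of $\cA_r$. But $D'(x)>0$ by \eqref{eq:D1}, so $D<0$ just to the left of $x$, a contradiction. Thus $\tilde r\tilde V>rV$ on $\cA_r$. Since also $\tilde\psi\ge\psi$ and $\tilde\psi'\ge\psi'$, condition \eqref{eq:C} persists when $r$ is replaced by $\tilde r$.
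\end{proof}

The next lemma is a quantitative version of the positivity of $D$.

\begin{lemma}\label{lem:D}
If $x\in\cA_r$ and $g(x)>0$, then $\liminf_{\tilde r\downarrow r}D(x)\ge x^2g(x)/3$.
\end{lemma}

\begin{proof}
The function $g$ is positive on $[b,x]$. We follow $J=D/g$ from $b$ to $x$.

Let $t=\beta b$. Since $b$ maximizes $\eta/\psi$, we have $\eta'(b)\le\eta(b)\psi'(b)/\psi(b)$. By \eqref{eq:e2},
\begin{equation}\label{eq:gb}
0<g(b)\le\eta(b)\Bigl(\frac{\psi'(b)}{\psi(b)}-\frac r\mu\Bigr)\le\frac{\eta(b)}{b}\,\frac{te^{-t}}{\sinh t}.
\end{equation}
As $\tilde r\downarrow r$, the bound in \eqref{eq:D2} tends to $b\eta(b)(\sinh t\cosh t-t)/(2t\sinh^2t)$. Using $\sinh t\cosh t-t\ge2t^3/3$ and $\sinh t\le te^t$, we obtain
\begin{equation}\label{eq:Jb}
\liminf_{\tilde r\downarrow r}J(b)\ge b^2\,\frac{e^t(\sinh t\cosh t-t)}{2t^2\sinh t}\ge\frac{b^2}{3}.
\end{equation}
Since $\psi'/\psi$ is decreasing, \eqref{eq:gb} also shows that $a\psi''=r\psi-\mu\psi'<0$ on $[0,b]$. Hence $b\psi'(b)\le\psi(b)$, and so $b\eta'(b)\le\eta(b)$. By concavity, $\eta(y)-y\eta'(y)$ is non-decreasing. Therefore
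\begin{equation}\label{eq:star}
y\,\eta'(y)\le\eta(y)\quad\text{for }y\ge b .
\end{equation}

Now let $(\theta,\lambda)\subset[b,x]$ be a band of length $\ell$. Write $t=\beta\ell$ and $\tilde\beta=(1+\eps)\beta$. The function $\log(\sinh z/z)$ has derivative less than $1$. So Lemma~\ref{lem:band}(ii) and \eqref{eq:e1}, the latter at rate $\tilde r$, give
\[
P(\ell)g(\lambda)\le e^{2\eps t}\,\frac{\sinh2t}{2t}\cdot\frac{te^{-t}}{\sinh t}\,G(\ell)=\frac{e^{2\eps t}+e^{-2(1-\eps)t}}{2}\,G(\ell).
\]
The last fraction is convex in $t$ and equals $1$ at $t=0$. For $\tilde r$ close to $r$, it is less than $1$ at $t=\beta x$. Then $P(\ell)g(\lambda)\le G(\ell)$ for all bands in $[b,x]$ simultaneously. On such a band, \eqref{eq:star} at $\theta$ gives $\eta(y)\ge\chi(y)\ge\chi'y\ge G(\ell)y$. By \eqref{eq:D3}, \eqref{eq:G} and $D(\theta)>0$,
\begin{equation}\label{eq:Jband}
J(\lambda)\ge\frac{D(\theta)+\int_\theta^\lambda\eta\,dy}{G(\ell)}\ge J(\theta)+\int_\theta^\lambda y\,dy .
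\end{equation}

Finally, $J$ is right-continuous and of bounded variation on $[b,x]$, and
\[
dJ=g^{-1}D'\,dy+D\,d(1/g).
\]
On Borel subsets of $\cA_r$ this measure dominates $y\,dy$, by \eqref{eq:D1}, \eqref{eq:star} and Lemma~\ref{lem:mono}. The interval $(b,x]$ is the disjoint union of the countably many sets $(\theta,\lambda]$ and a subset of $\cA_r$. Adding the contributions and using \eqref{eq:Jband} gives $J(x)\ge J(b)+(x^2-b^2)/2$. The claim now follows from \eqref{eq:Jb}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The case $\mu\le0$ was settled by \eqref{eq:chord}.

\emph{Part (i).} Let $R(x)=\inf\{r>0:x\in\cA_r\}$. This is finite by Lemma~\ref{lem:value}(iv), because $\gamma_+\to\infty$ as $r\to\infty$. As a finite supremum of convex functions of $r$, the value $V_r(x)$ is continuous in $r$. It is continuous and monotone in $x$, hence jointly continuous. By \eqref{eq:C}, the set $\{(x,r):x\in\cA_r\}$ is closed in $(x^\ast,\infty)\times(0,\infty)$. Together with Lemma~\ref{lem:mono}, this gives (i).

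\emph{Part (ii).} Fix $x_0>x^\ast$, $r_0>R(x_0)$ and $c>3\mu/2$. Put $\rho(x)=r_0+c(1/x_0-1/x)$. It suffices to show that the closed set $S=\{x\ge x_0:x\in\cA_{\rho(x)}\}$, which contains $x_0$, is all of $[x_0,\infty)$.

Suppose not. Then some $\theta\in S$ is the left endpoint of an open interval disjoint from $S$. Let $r=\rho(\theta)$. By Lemma~\ref{lem:mono}, that interval is disjoint from $\cA_r$. So $\theta$ is the lower end of a band at rate $r$, and $g(\theta)>0$. Let $y=\theta+\delta$ lie in this band and put $\tilde r=\rho(y)$. We show that $y\in\cA_{\tilde r}$ for small $\delta$, which is a contradiction.

We have $\tilde r-r=c\delta/(\theta y)$ and $\tilde r\tilde V'-rV'\ge-r(V'-\eta)$. By Lemma~\ref{lem:D},
\begin{equation}\label{eq:Delta}
\Delta:=\tilde r\tilde V(y)-rV(y)\ge(\tilde r-r)D(\theta)-r\int_0^\delta w\,ds\ge\frac c3\,g(\theta)\,\delta-o(\delta).
\end{equation}
For $\ell>0$, the right side of \eqref{eq:C} at the point $y$ and rate $\tilde r$ is at least
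\[
\eta(y)\psi'(\ell)+\frac{rV(y)+\Delta}{a}\psi(\ell)=u(y+\ell)-w(\delta)\psi'(\ell)+\frac\Delta a\psi(\ell).
\]
It is therefore enough to prove that
\begin{equation}\label{eq:goal}
w(\delta)\psi'(\ell)\le w(\delta+\ell)+\frac\Delta a\psi(\ell)\quad\text{for all }\ell>0 .
\end{equation}
By Lemma~\ref{lem:band}(i) and the monotonicity of $G$,
\[
\frac{w(\delta)}{\psi(\delta)}\le\frac{w(\delta+\ell)}{\psi(\delta+\ell)}+G(\delta)\bigl(q(\delta+\ell)-q(\delta)\bigr).
\]
The function $q$ is smooth on $[0,\infty)$, with $q(0)=1$ and with $q'$ and $q''$ bounded. So there is a constant $C$, independent of $\delta$ and $\ell$, such that
\[
q(\delta+\ell)-q(\delta)\le q(\ell)-1+C\delta\min(\ell,1),\qquad \min(\ell,1)\psi'(\ell)\le C\psi(\ell).
\]
Multiply the bound on $w(\delta)/\psi(\delta)$ by $\psi(\delta)\psi'(\ell)$, which is at most $\psi(\delta+\ell)$ by \eqref{eq:add}. Using \eqref{eq:G} and \eqref{eq:e1}, we get
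\[
w(\delta)\psi'(\ell)\le w(\delta+\ell)+g(\theta)\psi(\delta)(k+C^2\delta)\psi(\ell).
\]
Here $\psi(\delta)\sim\delta$ and $ak=\mu/2<c/3$. So \eqref{eq:Delta} gives \eqref{eq:goal} for small $\delta$.

\emph{Part (iii).} This is a one-sided form of Banach's indicatrix argument \cite{Ban25}. The function $N$ is Borel. Indeed, $\{N\ge m\}$ is the union, within $(0,\infty)$, of the half-open intervals $[\max_iR(z_i),\min_iR(y_i))$ over all chains $x^\ast<z_0<y_1<z_1<\dots<y_m<z_m$.

Let $x_i=nx^\ast/(n-i)$ for $0\le i<n$, and let $\eps_n=3\mu/(2nx^\ast)$. If $(\theta,\lambda)$ is a band at rate $r$ and $n$ is large, then the first grid point $x_i>\theta$ lies in the band. By (i) and (ii), $r<R(x_i)\le R(\theta)+\eps_n\le r+\eps_n$. Hence
\[
N(r)\le\liminf_{n\to\infty}\sum_{i=1}^{n-1}\mathbf 1\{R(x_i)-\eps_n\le r<R(x_i)\}.
\]
Each sum has integral at most $n\eps_n=3\mu/(2x^\ast)$. Fatou's lemma completes the proof. \qed

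\section{Constructing yields with many bands}\label{sec:examples}
Both constructions start from a concave function that is locally close to a multiple of $\psi$, and replace short arcs of its graph by chords. The next lemma detects the resulting bands. Call $x>x^\ast$ a \emph{peak} if $\eta(y)/\psi(y)<\eta(x)/\psi(x)$ for all $y>x$.

\begin{lemma}\label{lem:peak}
Let $x<z<y$, where $x$ and $y$ are peaks, and suppose that
\begin{equation}\label{eq:test}
\eta'(z)+2k\eta(z)>M\phi(z),\qquad M=\max(\eta/\psi) .
\end{equation}
Then $z$ lies in a band $(\theta,\lambda)$ with $x<\theta<\lambda\le y$. If $\eta$ is affine on $[x,y]$, then $V$ is not twice differentiable at $\theta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:value}(iv), a peak satisfies \eqref{eq:C} strictly for every $\ell>0$. So it belongs to $\cA_r$. It is not the lower end of a band, since there equality holds for $\ell=\lambda-\theta$. If $z$ were in $\cA_r$, then differentiating \eqref{eq:C} at $\ell=0$ would give $\eta'(z)+2k\eta(z)\le rV(z)/a\le M\phi(z)$. This proves the first claim.

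If $\eta$ is affine on $[x,y]$, then $aw''(0)+\mu w'(0)=-\mu g(\theta)<0$. Since $w\ge0=w(0)$, this forces $w'(0)>0$. So $V'-\eta$ has a minimum at $\theta$ and a positive right derivative there. It is therefore not differentiable at $\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
By rescaling space and time we may assume that $x^\ast=\mu=1$. The hypotheses become $k\le\delta$, $\bar r\le\delta$ and $\int f\le\frac32(1-\eps)$, and we have $\beta^2=k^2+2kr$. Put
\[
c=\tfrac32(1-\eps/4),\quad x_-=(1-\eps/8)^{-1},\quad x_+=8/\eps,\quad T(x)=c\,(1/x_--1/x).
\]
Below, $o(1)$ denotes a quantity that tends to zero as $\delta\to0$ with $\eps$ fixed, uniformly in everything else. We write $\psi_r,\phi_r$ to show the rate, and allow $r=0$. Expanding $\cosh\beta x$ and $\beta^{-1}\sinh\beta x$ in powers of $\beta^2$ gives, for $0<x\le x_+$ and $0\le r\le\bar r$,
\begin{equation}\label{eq:asym}
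\begin{aligned}
\phi_r(x)&=1+o(1), & \partial_r\log\phi_r(x)&=k\bigl(x^2+o(1)\bigr),\\
-\psi_r''(x)&=k\bigl(2+o(1)\bigr),\quad & \partial_r\log\psi_r(x)&=k\bigl(x^2/3+o(1)\bigr).
\end{aligned}
\end{equation}
For $\psi_r''$ we used $-\psi_r''=2k(\psi_r'-r\psi_r)$. In particular, each $\psi_r$ is concave on $[0,x_+]$ when $\delta$ is small.

\smallskip
\emph{Step 1: covering $f$ by intervals.}
Cover the sets $\{f>n\}$, $n=0,1,\dots$, by open subsets of $(0,\bar r)$, with total excess measure at most $\delta$. Let $\hat f$ be the sum of their indicators. Then $\hat f\ge f$ everywhere, and for small $\delta$,
\[
\int\hat f\le\tfrac32(1-\eps)+2\delta<\tfrac32(1-\eps/4)^2=T(x_+).
\]
Choose $h>0$ such that $\int_I\hat f\le\delta$ for every interval $I$ of length $2h$. Split each open set into countably many disjoint intervals, open on the left, closed on the right, and of length at most $h$. List all of them as $I_j=(\alpha_j,\alpha_j+h_j]$. Then $\hat f=\sum_j\mathbf 1_{I_j}$.

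\smallskip
\emph{Step 2: placing the intervals in the state space.}
Write $i\prec j$ if $\alpha_i>\alpha_j$, or if $\alpha_i=\alpha_j$ and $i<j$. Define points $x_j,y_j,z_r$ of $[x_-,x_+]$ by
\[
T(x_j)=\sum_{i\prec j}h_i,\qquad T(y_j)=T(x_j)+h_j,\qquad T(z_r)=\sum_{i:\ \alpha_i>r}h_i .
\]
If $i\prec j$, then $y_i\le x_j$. Also $z_r=\sup\{y_i:\alpha_i>r\}$ whenever this set is non-empty. Let $\rho(x)=\sup\{\alpha_j:y_j>x\}$, with $\sup\emptyset=0$. The function $\rho$ is non-increasing and equals $\alpha_j$ on $[x_j,y_j)$. Moreover $\rho>r$ on $[x_-,z_r)$ and $\rho\le r$ on $[z_r,x_+]$.

\smallskip
\emph{Step 3: the yield.}
For $x\in[x_-,x_+]$ put
\[
\bar\eta(x)=\exp\Bigl(-\int_x^{x_+}\frac{\psi'_{\rho(y)}(y)}{\psi_{\rho(y)}(y)}\,dy\Bigr).
\]
Extend $\bar\eta$ continuously so that it is $0$ on $[0,1]$, affine on $[1,x_-]$, and $1$ on $[x_+,\infty)$. For $0\le r\le\bar r$, the ratio $\bar\eta/\psi_r$ increases on $[1,x_-]$, by concavity of $\psi_r$, and it decreases on $[x_+,\infty)$. In between, its derivative has the sign of $\rho-r$ a.e., because $\psi_r'/\psi_r$ is strictly increasing in $r$. Consequently:
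\begin{itemize}
\item[(a)] $\bar\eta/\psi_r$ attains its maximum at $z_r$;
\item[(b)] for $x\in[x_-,x_+]$, the ratio $\bar\eta/\psi_{\rho(x)}$ attains its maximum at $x$;
\item[(c)] for $r\in I_j$, the ratio $\bar\eta/\psi_r$ is strictly decreasing on $[x_j,\infty)$.
\end{itemize}
By (b), on $[x_-,x_+]$ the function $\bar\eta$ is an infimum of positive multiples of the concave functions $\psi_r$. Its right slope at $x_-$ is at most $\bar\eta(x_-)/x_-$, which is less than its left slope. So $\bar\eta$ is concave on $[1,\infty)$.

Let $\eta$ be obtained from $\bar\eta$ by replacing its graph over every $[x_j,y_j]$ with the chord. Each replacement preserves concavity on $[1,\infty)$, and so does the pointwise limit. Thus $\eta$ satisfies Assumption~\ref{ass} with $x^\ast=1$. We have $\eta\le\bar\eta$, with equality at all $x_j$ and $y_j$.

\smallskip
\emph{Step 4: for $r\in I_j$ there is a band in $(x_j,y_j)$.}
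Write $x,y,\alpha$ for $x_j,y_j,\alpha_j$. By (c), $x$ and $y$ are peaks of $\eta$ at rate $r$. By (b), $\bar\eta\le A\psi_\alpha$ for some $A>0$, with equality on $[x,y]$. By (a),
\[
M=\max(\eta/\psi_r)\le A\,\psi_\alpha(z_r)/\psi_r(z_r).
\]
The slope of $\eta$ on $(x,y)$ is $Am$, where $m=(\psi_\alpha(y)-\psi_\alpha(x))/(y-x)$. Hence \eqref{eq:test} holds for $z$ just below $y$, provided that
\begin{equation}\label{eq:final}
1+\frac{m-\psi_\alpha'(y)}{\phi_\alpha(y)}>\frac{\phi_r(y)}{\phi_\alpha(y)}\cdot\frac{\psi_\alpha(z_r)}{\psi_r(z_r)} .
\end{equation}
By \eqref{eq:asym}, the logarithm of the left side is $k(y-x)(1+o(1))$. For the right side, note that $z_r\le x<y$ and
\[
T(y)-T(z_r)\le\sum_{i:\ \alpha\le\alpha_i\le r}h_i\le\int_\alpha^{\alpha+2h}\hat f\le\delta .
\]
So both $z_r$ and $x$ equal $y+o(1)$. Also $r-\alpha\le h_j=c(y-x)/(xy)$. By \eqref{eq:asym}, the logarithm of the right side of \eqref{eq:final} is
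\[
k(r-\alpha)\bigl(y^2-z_r^2/3+o(1)\bigr)\le k(y-x)\bigl(2c/3+o(1)\bigr).
\]
Since $2c/3=1-\eps/4$, inequality \eqref{eq:final} holds once $\delta$ is small, depending only on $\eps$.

Lemma~\ref{lem:peak} now gives a band in $(x_j,y_j)$ whose lower end is an interior point at which $V_r$ is not twice differentiable. The intervals $(x_j,y_j)$ are disjoint, so there are at least $\hat f(r)\ge f(r)$ such bands. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}
Let $\nu=1/(2n+2)$ and $\bar\eta(x)=x-cx^{2+\nu}$, where $c$ is large. Define $x_+$ by $c(1+\nu)x_+^\nu=\max_\cK k$. As $c\to\infty$, both $x_+$ and $cx_+^{1+\nu}$ tend to zero. So, for large $c$, the function $\bar\eta$ is increasing and concave on $[0,x_+]$, with values in $[0,1]$. On $(0,x_+]$,
\[
\Bigl(\log\frac{\bar\eta}{\psi}\Bigr)'(x)=k-\frac{c(1+\nu)x^\nu}{1-cx^{1+\nu}}-\Bigl(\beta\coth\beta x-\frac1x\Bigr).
\]
This is strictly decreasing, positive near $0$, and negative at $x_+$. Its zero $p$ depends continuously on $(\mu,\sigma,r)\in\cK$.

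Put $A=\bar\eta(p)/\psi(p)$ and $E=A\phi-\bar\eta'-2k\bar\eta$. Since $A\psi$ is tangent to $\bar\eta$ at $p$, we have $E(p)=0$ and $E'(p)=A\psi''(p)-\bar\eta''(p)$. As $c\to\infty$, uniformly on $\cK$,
\[
c(1+\nu)p^\nu\to k,\qquad -\bar\eta''(p)\to(2+\nu)k,\qquad -A\psi''(p)\to2k .
\]
Fix $c$ so large that
\begin{equation}\label{eq:local}
-\bar\eta''>2k\quad\text{and}\quad E'<2\nu k
\end{equation}
hold at $p$ throughout $\cK$. By compactness, they hold on a neighborhood of $p$ whose size is uniform on $\cK$.

Fix $0<x_-<\min_\cK p$. Let $\eta$ interpolate $\bar\eta$ linearly on a uniform grid of mesh $h$ in $[x_-,x_+]$. Extend it continuously so that it is zero on $[0,x_-/2]$, affine on $[x_-/2,x_-]$, and constant on $[x_+,\infty)$. Then $\eta$ satisfies Assumption~\ref{ass}, $M\le A$, and every grid point in $[p,x_+]$ is a peak.

For small $h$, chosen uniformly on $\cK$, the interval $[p,p+(n+1)h]$ contains $n$ consecutive grid cells, and \eqref{eq:local} holds on it. If $y$ is the right endpoint of one of these cells, then
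\[
\eta'(y-)-\bar\eta'(y)>kh=2\nu k(n+1)h\ge E(y).
\]
So \eqref{eq:test} holds just below $y$. For each parameter in $\cK$ we thus have a chain
\begin{equation}\label{eq:chain}
x_0<z_1<x_1<\dots<z_n<x_n
\end{equation}
of peaks $x_i$ and points $z_i$ at which $\eta$ is differentiable and \eqref{eq:test} holds.

It remains to smooth $\eta$. Write $\eta(x^\ast+s)=\sum_ic_i\min(s,s_i)$, a finite sum with $c_i,s_i>0$. Let $\eta_m$ be zero on $[0,x^\ast]$, and put
\[
\eta_m(x^\ast+s)=\sum_ic_i\,(s^{-m}+s_i^{-m})^{-1/m},\qquad s>0 .
\]
Then $\eta_m$ satisfies Assumption~\ref{ass}, is analytic and strictly concave on $(x^\ast,\infty)$, and converges uniformly to $\eta$.

We claim that, for large $m$, the yield $\eta_m$ has a chain \eqref{eq:chain} for every parameter in $\cK$. Otherwise this fails along a sequence $m\to\infty$ with parameters converging in $\cK$. Take the chain of $\eta$ at the limit parameter. The last maximizer of $\eta_m/\psi$ on $[x_i,\infty)$ is a peak of $\eta_m$, and it converges to $x_i$ because $x_i$ is a peak of $\eta$. Also $\max(\eta_m/\psi)\to M$, and $\eta_m'(z_i)\to\eta'(z_i)$ by concavity. So $\eta_m$ eventually has a chain, a contradiction.

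By Lemma~\ref{lem:peak}, a chain gives $n$ bands. Finally, the derivative of $\eta_m/\psi$ is positive near $x^\ast$. It is positive at each $z_i$, by \eqref{eq:test} and $M\ge\eta_m(z_i)/\psi(z_i)$. It is negative somewhere in each $(x_{i-1},z_i)$ and somewhere beyond $x_n$, since the $x_i$ are peaks. It therefore has at least $2n+1$ zeros. \qed

\begin{remark}
The bands given by Lemma~\ref{lem:peak} do not come from ties between equally good policies. Suppose that the policy with action region $\cB$, a finite union of intervals, is optimal from every initial state. By \eqref{eq:ito}, $V'=\eta$ on $\cB$ and $\cL V=0$ off $\cB$. So $\cB$ misses every band. It is unbounded, because a positive non-decreasing solution of $\cL v=0$ on a half-line has unbounded derivative. It contains every peak $x$, since otherwise \eqref{eq:C} would hold with equality when $x+\ell$ is the next point of $\cB$. Hence $n$ such bands force $\cB$ to have at least $n+1$ components. Where $f(r)=\infty$ in Theorem~\ref{thm:lower}, no policy of this type is optimal from every state.
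\end{remark}

\section{Final remarks on the rarity of bands}\label{sec:final}
Theorem~\ref{thm:upper} gives one precise sense in which bands are rare. For $\mu>0$ and any yield satisfying Assumption~\ref{ass}, the discount rates with at least $n$ bands form a set of measure at most $3\mu/(2nx^\ast)$. For almost every rate, a policy with finitely many thresholds is optimal. Theorems~\ref{thm:lower} and~\ref{thm:robust} show that concavity alone gives little more. The sensitivity to parameters observed in \cite{Jon23} is a feature of the yield considered there, and a decision maker with another concave yield may have to fall back to a lower barrier any number of times. Our examples have small $x^\ast$, as \eqref{eq:main} says they must when there are many bands over an interval of rates.

Three matters are not settled here. The constant $3/2$ is approached as $\mu x^\ast/\sigma^2\to0$, and we have not found the best constant for a fixed value of this ratio. When $N(r)=\infty$, we have shown that $V$ is a limit of values of policies with finitely many thresholds, but we have not constructed a policy that attains it. Finally, our results concern the form of the optimal policy. They do not measure how much is lost by using a simpler one.

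\begin{thebibliography}{99}
\bibitem{Alv00} L.~H.~R. Alvarez. Singular stochastic control in the presence of a state-dependent yield structure. \emph{Stochastic Processes and their Applications}, 86:323--343, 2000.
\bibitem{Ban25} S.~Banach. Sur les lignes rectifiables et les surfaces dont l'aire est finie. \emph{Fundamenta Mathematicae}, 7:225--236, 1925.
\bibitem{Fer19} G.~Ferrari. On a class of singular stochastic control problems for reflected diffusions. \emph{Journal of Mathematical Analysis and Applications}, 473:952--979, 2019.
\bibitem{Jon23} A.~Jonsson. On optimal control of reflected diffusions. arXiv:2311.03241, 2023.
\bibitem{JMP23} M.~Junca, H.~A. Moreno-Franco, and J.-L. P\'erez. An optimal multibarrier strategy for a singular stochastic control problem with a state-dependent reward. arXiv:2308.02095, 2023.
\bibitem{LLS03} J.~Liu, B.~Logan, E.~Shepp, L.~A. Shepp, N.~Zeitouni, and O.~Zeitouni. Optimal pumping may be anomalous. Manuscript, 2003. Cited after \cite{Jon23}.
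\bibitem{Mat13} P.~Matom\"aki. Optimal stopping and control near boundaries. arXiv:1308.2478, 2013.
\bibitem{Pro05} P.~E. Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2005.
\bibitem{Saa26} H.~Saarinen. Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739, 2026.
\bibitem{Whi88} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{Journal of Applied Probability}, 25A:287--298, 1988.
\end{thebibliography}
\end{document}
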